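\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A Short Proof that Layerwise RedEx\\ Goes Beyond Fixed Representations}
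\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RedEx is a deep quadratic architecture whose layers are trained one at a time by convex programs. Daniely, Schain and Yehudai proved that it efficiently learns a family of targets containing sparse parities, which is out of reach for fixed representation methods. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters. One explicit dual certificate handles the first layer, and Khintchine's inequality bounds all later layers independently of the input dimension $d$. The factor $d^4$ in the original error bound improves to $d$. With $d^2$ in its place, the bound also holds when all layers share one sample.
\end{abstract}

\section{Introduction}

Proving that a deep model learns its representation is delicate, because each layer receives features that were themselves fitted to data. The Reduced Extractor-Expander (RedEx) of \citet{DSY} is a model for which this can be done. Their main theorem (Theorem 5.1; we use the numbering of the arXiv version) says that layerwise training learns a certain vector of polynomials in $k$ unknown coordinates from polynomially many examples. One of these polynomials is the parity of the $k$ coordinates. As they observe, a known lower bound \citep{BES} then forces fixed representation methods to have complexity $d^{\Omega(k)}$.

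The mechanism is easy to describe. The first layer has too little width to spend on irrelevant coordinates, and each later layer doubles the degree that has been learned. The published proof is much more involved than this description, which raises the following question:

\begin{quote}
\emph{Can the guarantee be derived directly from the width constraints, without solving the first layer's program and without pointwise control of the learned features?}
\end{quote}

We show that it can. Our contributions are:
\begin{enumerate}
\item We give an elementary proof of the theorem (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}). It uses no result of \citet{DSY} and no external generalization theorem.
\item The same proof improves the error bound by a factor of $d^3$. For constant accuracy and confidence, the sufficient sample size drops from $d^{16+o(1)}$ to $d^{4+o(1)}$.
\end{enumerate}
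In addition, a brief separate argument removes the assumption that each layer gets a fresh sample (Theorem~\ref{thm:reuse}).

\subsection{Related Works}

\paragraph{The original proof.}
The only earlier proof we know is Appendix C of \citet{DSY}. We keep its two-stage plan and four of its ideas: truncating the target by degree, the exact solution for the first layer, comparing a network with its value when the irrelevant inputs are zeroed, and projecting the output matrices to rank $2^k$. Section~\ref{sec:sketch} lists what we replace.

\paragraph{Layerwise learning and separations.}
The learning problem descends from work on parities \citep{DM} and staircase functions \citep{ABBBN}. More recent layerwise guarantees for hierarchical targets include \citet{Daniely} and \citet{RDKL}, and \citet{Barzilai} separates learned from fixed features in the distribution-free setting. These results concern other architectures and algorithms.

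\paragraph{Techniques.}
Our tools are standard. Dual certificates are the usual route to stable recovery from quadratic measurements \citep{CSV,LV,DH}; our part is the certificate for this problem. The moment inequality for sums of random signs goes back to \citet{Khintchine}. Factoring monomials to raise the degree of a polynomial network layer by layer appears in \citet{LSS}. Theorem~\ref{thm:reuse} uses the well-known fact that small-bias sets fool functions of small Fourier $\ell_1$ norm \citep[Chapter 6]{ODonnell}.

\section{Notations and Settings}

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\fr$ and $\|\cdot\|_\spec$ for the Frobenius and spectral norms. The outer product $\bu\otimes\bv=\bu\bv^\top$ is treated as a vector when convenient, and $\bu^{\otimes2}=\bu\otimes\bu$. The input $\bx$ is uniform on $\{\pm1\}^d$. For a vector-valued function $F$ on the cube, $\|F\|_q=(\E_\bx\|F(\bx)\|^q)^{1/q}$ and $\|F\|_\infty=\max_\bx\|F(\bx)\|$. For $T\subseteq[d]$, let $\chi_T(\bx)=\prod_{i\in T}x_i$.

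Fix an even $k$ with $2\le k\le d$ and an unknown set $\Ical\subseteq[d]$ of size $k$. Let $s=\sum_{i\in\Ical}x_i$. The Kravchuk polynomials $p_0,\dots,p_k$ are defined by
\begin{equation}\label{eq:rec}
p_0=1,\qquad p_1(s)=\frac{s}{\sqrt k},\qquad s\,p_n=b_{n+1}p_{n+1}+b_np_{n-1},\qquad b_n=\sqrt{n(k-n+1)}.
\end{equation}
The target has $r=k/2+1$ coordinates:
\[
f=(f_0,\dots,f_{k/2}),\qquad f_j(\bx)=p_{2j}(s).
\]
The sums $\sigma_n=\sum_{T\subseteq\Ical,\,|T|=n}\chi_T$ satisfy $s\sigma_n=(n+1)\sigma_{n+1}+(k-n+1)\sigma_{n-1}$, so $p_n(s)=\binom kn^{-1/2}\sigma_n$. Hence the $f_j$ are orthonormal, $f_j$ is orthogonal to every polynomial in $\bx$ of degree below $2j$, and $\|f\|_\infty^2\le2^k$.

The population loss of $g$ is $\ell_\Dcal(g)=\|g-f\|_2^2$. Its empirical loss $\ell_S(g)$ is the average of $\|g(\bx)-f(\bx)\|^2$ over a sample $S$.

\section{RedEx and its Layerwise Training}

We recall the model and algorithm of \citet{DSY}, with the parameters of their theorem:
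\[
L=\lceil\log_2k\rceil,\qquad a=\frac1{\sqrt{2-2/k}},\qquad M_1=\frac12+a,\qquad M_2=\dots=M_L=M=2^{3k}(3k)^k.
\]
Note that $k\le2^L<2k$ and $a\le1$. The input is padded to $\bz=(\sqrt2,\bx)$, with coordinates indexed by $0,\dots,d$.

\begin{definition}[RedEx network]
A \textbf{network} of depth $t\le L$ consists of \textbf{extractors} $V^1,\dots,V^t$ and \textbf{output matrices} $P_0,\dots,P_{k/2}$. Each $V^i$ has orthogonal rows, no more rows than columns, and $\|V^i\|_\fr^2\le M_i$. Each $P_j$ has $\|P_j\|_\spec\le1$. The representations $\Psi_i$ and the output $g$ of the network are
\[
\Psi_0=\bz,\qquad \Psi_i=(V^i\Psi_{i-1})^{\otimes2},\qquad g_j=\inner{P_j,\Psi_t}.
\]
\end{definition}

\begin{algorithm}[Layerwise training]\label{alg}
The input is $L$ samples $S_1,\dots,S_L$, each of $m$ i.i.d.\ examples. At step $t=1,\dots,L$, a \emph{candidate} is a network of depth $t$ whose first $t-1$ extractors are those already chosen, and whose last extractor $V$ has at most $m$ rows. Choose a candidate $h^t$ that minimizes
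\begin{equation}\label{eq:obj}
\ell_{S_t}(g)+\frac1{\sqrt m}\Big(\|V^\top V\|_\fr^2+\sum_j\|V^\top P_jV\|_\fr^2\Big),
\end{equation}
and keep its last extractor as $V^t$. The output is $h=h^L$.
\end{algorithm}

\begin{remark}
We use only that each step returns a minimizer. Efficiency comes from the convex reformulation of \citet[Theorem 4.1 and Remark 4.3]{DSY}, whose core is as follows. One may take the $P_j$ symmetric. Then \eqref{eq:obj} is convex in $R=V^\top V$ and $A_j=V^\top P_jV$, which satisfy $\operatorname{Tr}R\le M_t$ and $-R\preceq A_j\preceq R$. Conversely, given such matrices, diagonalize $R=U^\top DU$ and put $V=\sqrt DU$ and $P_j=(V^\dagger)^\top A_jV^\dagger$. Then $\pm P_j\preceq VV^\dagger\preceq I$. The matrices $R\pm A_j$ are positive semidefinite with sum $2R$, so $A_j$ vanishes on $\ker R$, and therefore $V^\top P_jV=A_j$.
\end{remark}

\section{Layerwise RedEx Learns the Kravchuk Targets}

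\begin{theorem}\label{thm:main}
Let $k$ be even with $2\le k\le d$, and let $m\ge1$. If $S_1,\dots,S_L$ are independent, then the output of Algorithm~\ref{alg} satisfies
\[
\E\,\ell_\Dcal(h)\le\frac{d\,2^{O(k^2\log^2k)}}{m^{1/4}}.
\]
Consequently, with probability at least $1-\delta$ we have $\ell_\Dcal(h)\le d\,2^{O(k^2\log^2k)}/(\delta m^{1/4})$.
\end{theorem}

Theorem 5.1 of \citet{DSY} is the second assertion with $d^4$ in place of $d$, for $k=\Theta(\sqrt{\log d}/(\log\log d)^2)$. In that range $2^{O(k^2\log^2k)}=d^{o(1)}$, so its other form, $O(d^5)/(\delta m^{1/4})$, follows as well.

\subsection{On the proof of Theorem~\ref{thm:main}}\label{sec:sketch}

Let $\rho$ be the width that $V^1$ spends on irrelevant coordinates. Let $\epsilon_t$ be the distance from $h^t$ to the target truncated at degree $2^t$, and let $\Delta_t$ be the statistical error of step $t$. The proof consists of the four estimates
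\[
\E\Delta_t\le\frac{Kd^2}{\sqrt m},\qquad \epsilon_1^2\le\Delta_1,\qquad \rho\le3\epsilon_1,\qquad \epsilon_{t+1}^2\le K(\epsilon_t^2+\rho)+\Delta_{t+1},
\]
where $K$ depends only on $k$. It departs from the original in four places.

\begin{enumerate}
\item \emph{The first layer.} The original solves a trace minimization problem, rounds the learned layer to an exact fit, and then modifies that fit to lower its trace (Lemmas C.2 and C.3 there). We correlate the output with one explicit test function. The correlation is at most $M_1-\rho/2$ for a network, and is exactly $M_1$ for the target.

\item \emph{The size of the features.} The original runs two inductions on pointwise bounds, which are free of $d$ only after the first layer is known to be accurate (Lemma C.4). We use that the irrelevant inputs enter through a single sum of random signs, of variance $\rho\le3/2$. Its moments are bounded whether or not training has succeeded, so there are no failure events to track.

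\item \emph{Generalization.} The original passes to the convex program and applies a theorem on regularized minimization of Lipschitz losses (Theorem 4.4 and Corollary C.1). We compute the variance of one empirical second moment matrix.

\item \emph{Doubling the degree.} The original expands each Kravchuk polynomial in products of lower ones, by induction over sets of index pairs (Lemma C.5). We pass through monomials, which factor trivially.
\end{enumerate}

\section{Extensions and Discussion}\label{sec:ext}

\subsection{Training All Layers on One Sample}

\citet{DSY} regard the fresh samples as an artifact of their analysis. The next result confirms this, with a bound that is still below theirs.

\begin{theorem}\label{thm:reuse}
In the setting of Theorem~\ref{thm:main}, allow any dependence between the samples, for instance $S_1=\dots=S_L$. Then $\E\,\ell_\Dcal(h)\le d^2\,2^{O(k^2\log^2k)}/m^{1/4}$.
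\end{theorem}

The proof is in Appendix~\ref{app:reuse}. It is not needed for Theorem~\ref{thm:main}.

\subsection{Conclusions and Future Work}

The guarantee for RedEx rests on two properties of the width constraints. The first width is tight, which suppresses the irrelevant coordinates. All widths are independent of $d$, which keeps the moments of the features bounded. In Theorem~\ref{thm:main} the dimension enters only through the statistical error of the first layer. We have not optimized that estimate, and it is the natural place to look for a better sample complexity.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The letter $K$ denotes a quantity of the form $2^{O(k^2\log k)}$, with an absolute implied constant that may change between occurrences. In particular $M^k\le K$.

Let $f^t$ be $f$ with the coordinates $f_j$, $2j>2^t$, replaced by zero. Thus $f^L=f$. For a function $F$ computed by a network, let $\bar F(\bx)$ be the result of the same computation with $x_i$ set to $0$ for all $i\in[d]\setminus\Ical$. Writing $\bv_0,\dots,\bv_d$ for the columns of the network's first extractor, put
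\[
\rho=\sum_{i\in[d]\setminus\Ical}\|\bv_i\|^2\le M_1\le\frac32 .
\]

We begin with two lemmas that apply to all layers.

\begin{lemma}\label{lem:moments}
Let $F$ be the output $g$ or the last representation $\Psi_t$ of any network of depth $1\le t\le L$. Then $\|\bar F\|_\infty\le K$ and $\|F-\bar F\|_8\le K\sqrt\rho$. In particular, $\|F\|_8\le K$.
\end{lemma}

\begin{proof}
Unfold the network into a binary tree with $N=2^t<2k$ leaves, each holding $\by=V^1\bz$. An inner node below the root maps $(\bu,\bu')$ to $V^i(\bu\otimes\bu')$ for some $i$. The root maps $(\bu,\bu')$ to $\bu\otimes\bu'$ or to $(\bu^\top P_j\bu')_j$. Each of these $N-1$ bilinear maps has norm at most $\sqrt M$. Hence there is a multilinear map $\Gamma$ with
\begin{equation}\label{eq:tree}
F=\Gamma(\by,\dots,\by),\qquad \|\Gamma(\by_1,\dots,\by_N)\|\le M^k\|\by_1\|\cdots\|\by_N\|.
\end{equation}
Write $\by=\bar\by+\bw$, where $\bw=\sum_{i\in[d]\setminus\Ical}x_i\bv_i$ and $\|\bar\by\|^2\le(k+2)M_1\le3k$. Expanding $\Gamma$ into $2^N$ terms gives, pointwise,
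\[
\|\bar F\|\le K,\qquad \|F-\bar F\|\le K\sum_{n=1}^N\|\bw\|^n .
\]

Khintchine's inequality states that $\E\|\bw\|^{2q}\le(2q\rho)^q$ for integers $q\ge1$. To verify it, expand $\inner{\bw,\bw}^q$. A term has nonzero mean only if its $2q$ indices can be matched in equal pairs. There are at most $(2q)^q$ matchings, and by Cauchy--Schwarz the terms that fit a given matching total at most $\rho^q$ in absolute value.

Taking $q=4n$ gives $(\E\|\bw\|^{8n})^{1/8}\le(8n\rho)^{n/2}\le K\sqrt\rho$, since $1\le n<2k$ and $\rho\le3/2$. Now sum over $n$.
\end{proof}

\begin{lemma}\label{lem:compare}
For each step $t$ there is a random variable $\Delta_t\ge0$ with $\E\Delta_t\le Kd^2/\sqrt m$ such that every candidate $g$ at that step satisfies
\begin{equation}\label{eq:compare}
\|h^t-f^t\|_2^2\le\|g-f^t\|_2^2+\Delta_t .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $S_1,\dots,S_{t-1}$. Let $\bu=(\Psi_{t-1}^{\otimes2},f)$, and let $H$ be the average of $\bu\bu^\top$ over $S_t$ minus its mean over the cube. We have $\E\|\bu\|^4\le Kd^4$: for $t=1$ because $\|\bz\|^2=d+2$, and for $t>1$ by Lemma~\ref{lem:moments}. Since $S_t$ is a fresh i.i.d.\ sample,
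\[
\E\|H\|_\fr^2\le\frac{\E\|\bu\|^4}{m}\le\frac{Kd^4}m .
\]
For a candidate $g$ we have $g_j-f_j=\inner{\theta_j,\bu}$, where $\theta_j=(V^\top P_jV,-\be_j)$ and $\|\theta_j\|^2\le M^2+1$. Therefore
\[
|\ell_{S_t}(g)-\ell_\Dcal(g)|=\Big|\sum_j\theta_j^\top H\theta_j\Big|\le K\|H\|_\fr .
\]
The penalty in \eqref{eq:obj} lies in $[0,K/\sqrt m]$. As $h^t$ minimizes \eqref{eq:obj}, we get $\ell_\Dcal(h^t)\le\ell_\Dcal(g)+\Delta_t$ with $\Delta_t=K(\|H\|_\fr+1/\sqrt m)$.

Finally, each candidate has degree at most $2^t$, so $\ell_\Dcal(g)=\|g-f^t\|_2^2+\|f-f^t\|_2^2$. The same holds for $h^t$, and \eqref{eq:compare} follows.
\end{proof}

\subsection{First layer}

Recall that $f^1=(f_0,f_1,0,\dots,0)$, where $f_0=1$ and $f_1=a(s^2/k-1)$. Let $\mathbf 1_\Ical\in\reals^{d+1}$ be the indicator vector of $\Ical$.

\begin{lemma}\label{lem:first}
Some network of depth one, whose extractor has two rows, computes $f^1$. If $k\ge4$, then every network $g$ of depth one satisfies $\rho\le3\|g-f^1\|_2$.
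\end{lemma}

\begin{proof}
For the first claim, let $V$ have rows $\be_0/\sqrt2$ and $\sqrt{a/k}\,\mathbf 1_\Ical$. Then $\|V\|_\fr^2=M_1$ and $V\bz=(1,\sqrt{a/k}\,s)$. Take $P_0=\operatorname{diag}(1,0)$, $P_1=\operatorname{diag}(-a,1)$, and all other $P_j$ zero.

For the second claim, we use the test function
\[
\varphi=\Big(\frac{1-af_1}2,\;af_1,\;0,\dots,0\Big).
\]
Orthonormality gives $\E\inner{\varphi,f^1}=\frac12+a=M_1$ and $\|\varphi\|_2^2=(1+5a^2)/4\le3/2$.

Split the identity on $\reals^{d+1}$ into four orthogonal projections. Let $\Pi_0$ project on $\be_0$, and $\Pi_1$ on $\mathbf 1_\Ical$. Let $\Pi_2$ project on the vectors supported on $\Ical$ with zero sum, and $\Pi_3$ on the coordinates in $[d]\setminus\Ical$. The matrix $\E[af_1\bz\bz^\top]$ has the entry $2a^2/k=1/(k-1)$ at the off-diagonal positions of $\Ical\times\Ical$, and zero elsewhere. Also $\E[\bz\bz^\top]=2\Pi_0+\Pi_1+\Pi_2+\Pi_3$. Hence
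\[
\E[\varphi_1\bz\bz^\top]=\Pi_1-\frac{1}{k-1}\Pi_2,\qquad
\E[\varphi_0\bz\bz^\top]=\Pi_0+\frac{k}{2(k-1)}\Pi_2+\frac12\Pi_3 .
\]
Let $V$ and $P_j$ now be the matrices of $g$, so that $g_j=\inner{V^\top P_jV,\bz\bz^\top}$. Since $\|P_j\|_\spec\le1$, we have $|\inner{V^\top P_jV,\Pi_i}|\le\|V\Pi_i\|_\fr^2$. Therefore
\[
\E\inner{\varphi,g}\le\|V\Pi_0\|_\fr^2+\|V\Pi_1\|_\fr^2+\frac{k+2}{2(k-1)}\|V\Pi_2\|_\fr^2+\frac12\|V\Pi_3\|_\fr^2\le M_1-\frac\rho2 .
\]
The last step uses $k\ge4$, $\sum_i\|V\Pi_i\|_\fr^2\le M_1$ and $\|V\Pi_3\|_\fr^2=\rho$. Thus $\rho\le2\,\E\inner{\varphi,f^1-g}\le\sqrt6\,\|g-f^1\|_2$.
\end{proof}

\subsection{Later layers and end of the proof}

We show that $f^{t+1}$ is a quadratic function of $f^t$, and that the next layer has enough width to apply this function to $\bar h^t$.

\begin{lemma}\label{lem:next}
Let $1\le t<L$, $m\ge k$ and $B=(2\sqrt k)^k$. There is a map $Q:\reals^r\to\reals^r$ of the form $Q(\bu)=(\bu^\top C_j\bu)_j$, with $\|C_j\|_\spec\le B$, such that:
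\begin{enumerate}
\item $f^{t+1}=Q(f^t)$;
\item some candidate $g$ at step $t+1$ has $\bar g=Q(\bar h^t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, let $\xi=s/k\in[-1,1]$. By \eqref{eq:rec}, $p_n$ is a polynomial in $\xi$ of degree exactly $n$, with the parity of $n$. Let $\gamma_n$ be the sum of the absolute values of its coefficients. Since $\sqrt k\le b_n\le k$ for $1\le n\le k$, we have $\gamma_0=1$, $\gamma_1=\sqrt k$ and $\gamma_{n+1}\le\sqrt k(\gamma_n+\gamma_{n-1})$. Hence $\gamma_n\le(2\sqrt k)^n$, and
\[
f_j=\sum_{i\le j}\alpha_{ji}\,\xi^{2i}\qquad\text{with}\qquad\sum_i|\alpha_{ji}|\le B .
\]
Conversely, if $2i\le\min(2^t,k)$, then $\xi^{2i}$ lies in the span of the orthonormal functions $f_0,\dots,f_i$, and $\|\xi^{2i}\|_2\le1$. So $\xi^{2i}=\inner{\bc_i,f^t}$ for a vector $\bc_i$ with $\|\bc_i\|\le1$. For $2j\le2^{t+1}$, let $C_j$ be the symmetric part of
\[
\sum_{i\le j}\alpha_{ji}\,\bc_{\lfloor i/2\rfloor}\bc_{\lceil i/2\rceil}^\top ,
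\]
and for all other $j$ let $C_j=0$. Then $\|C_j\|_\spec\le B$ and $Q(f^t)=f^{t+1}$.

For item 2, note that $V^t\bar\Psi_{t-1}(\bx)$ takes at most $2^k$ values. Let $\Pi$ be the orthogonal projection on their span. Let $W$ be the matrix whose $r$ rows are the flattened matrices $\Pi P_j\Pi$, where the $P_j$ are the output matrices of $h^t$. Then $W\bar\Psi_t=\bar h^t$. Each $\Pi P_j\Pi$ has rank at most $2^k$ and spectral norm at most $1$, so $\|W\|_\fr^2\le r2^k\le4^k$.

Choose an orthogonal matrix $U$ for which $UWW^\top U^\top$ is diagonal, and define the new layer by
\[
V=\sqrt B\,UW,\qquad P'_j=UC_jU^\top/B .
\]
Then $V$ has $r\le m$ orthogonal rows, $\|V\|_\fr^2\le4^kB=2^{3k}k^{k/2}\le M$, and $\|P'_j\|_\spec\le1$. (If $V$ has more rows than columns, delete surplus zero rows and the matching rows and columns of each $P'_j$.) The resulting candidate has $\bar g_j=(W\bar\Psi_t)^\top C_j(W\bar\Psi_t)$, as required.
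\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=d/m^{1/4}$. Lemma~\ref{lem:moments} gives $\ell_\Dcal(h)\le K$ for all samples, so we may assume $\eta\le1$. Then $m\ge k$ and $\E\Delta_t\le K\eta^2\le K\eta$.

Put $\epsilon_t=\|h^t-f^t\|_2$. By Lemmas~\ref{lem:compare} and~\ref{lem:first}, $\epsilon_1^2\le\Delta_1$. This settles $k=2$, where $L=1$. For $k\ge4$, Lemma~\ref{lem:first} also gives $\rho\le3\sqrt{\Delta_1}$ for the learned extractor $V^1$. Hence $\E\rho\le K\eta$ by Jensen's inequality.

For $t<L$, take $Q$ and $g$ from Lemma~\ref{lem:next}. The networks $g$ and $h^t$ share the extractor $V^1$, and so have the same $\rho$. Both $\bar h^t$ and $f^t$ take values in a ball of radius $K$ about the origin, on which $Q$ is $K$-Lipschitz. Applying Lemma~\ref{lem:moments} to $g$ and to $h^t$, we obtain
\[
\|g-f^{t+1}\|_2\le\|g-\bar g\|_2+\|Q(\bar h^t)-Q(f^t)\|_2\le K\sqrt\rho+K\|\bar h^t-f^t\|_2\le K(\sqrt\rho+\epsilon_t).
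\]
Now \eqref{eq:compare} yields $\epsilon_{t+1}^2\le K(\epsilon_t^2+\rho)+\Delta_{t+1}$. Iterating,
\begin{equation}\label{eq:final}
\ell_\Dcal(h)=\epsilon_L^2\le K^L\Big(\rho+\sum_{t=1}^L\Delta_t\Big).
\end{equation}
Taking expectations gives $\E\,\ell_\Dcal(h)\le K^L\eta=2^{O(k^2\log^2k)}d/m^{1/4}$. The second assertion is Markov's inequality.
\end{proof}

\section{Proofs from Section~\ref{sec:ext}}\label{app:reuse}

\begin{proof}[Proof of Theorem~\ref{thm:reuse}]
As before, we may assume $\eta=d/m^{1/4}\le1$ and $k\ge4$. Appendix~\ref{app:main} used independence between the samples only to bound $\E\Delta_t$ for $t\ge2$. So we still have $\E\rho\le K\eta$, and \eqref{eq:final} holds for any $\Delta_t\ge0$ that satisfy \eqref{eq:compare}. The event $d\rho>1$ has probability at most $Kd\eta$, and the loss is always at most $K$. This event therefore contributes at most $Kd\eta$ to $\E\,\ell_\Dcal(h)$.

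Suppose now that $d\rho\le1$. For a vector-valued function $F=\sum_T\hat F(T)\chi_T$, let $\|F\|_A=\sum_T\|\hat F(T)\|$. By Cauchy--Schwarz,
\[
\|V^1\bz\|_A=\sqrt2\,\|\bv_0\|+\sum_{i=1}^d\|\bv_i\|\le\sqrt{3k}+\sqrt{d\rho}\le\sqrt{3k}+1 .
\]
A product of characters is a character, so expanding \eqref{eq:tree} gives $\|g\|_A\le K$ for every candidate $g$ at every step. Also $\|f\|_A\le2^k$. Hence the scalar function $\inner{g-f,g-f}$ has $A$-norm at most $K$, and
\[
|\ell_{S_t}(g)-\ell_\Dcal(g)|\le K\beta_t,\qquad\text{where}\quad\beta_t=\max_{T\ne\emptyset}\Big|\frac1m\sum_{\bx\in S_t}\chi_T(\bx)\Big| .
\]
As in Lemma~\ref{lem:compare}, it follows that \eqref{eq:compare} holds on this event with $\Delta_t=K(\beta_t+1/\sqrt m)$.

If each of $n$ random variables is an average of $m$ independent uniform signs, then their largest absolute value has mean at most $\sqrt{2\ln(2n)/m}$ \citep[Section 2.5]{BLM}. Thus $\E\beta_t\le2\sqrt{d/m}\le2\eta$. By \eqref{eq:final}, the event $d\rho\le1$ contributes at most $K^L\eta$ to $\E\,\ell_\Dcal(h)$. Adding the two contributions proves the theorem.
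\end{proof}

\end{document}
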